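\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Llits}{\Lang_{\mathit{1CNF}}}
\newcommand{\Lkrom}{\Lang_{\mathit{2CNF}}}
\newcommand{\Lhorn}{\Lang_{\mathit{Horn}}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\GMax}{\mathit{GMax}}
\newcommand{\GMin}{\mathit{GMin}}

\title{Distributing Knowledge by Counting Literals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knowledge base is distributable in a fragment of propositional logic
if it can be recovered by merging bases of that fragment under a
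constraint of that fragment. Haret, Mailly and Woltran found a sharp
contrast for merging by the sum of Hamming distances. Conjunctions of
literals yield only what they can already express, whereas a single
2CNF base can yield any knowledge base, provided that new atoms, false
in the result, may be used. We prove both statements from the
definitions, in one paragraph each. The first is a majority vote on
each atom, and the second comes from one explicit family of binary
clauses. Neither proof needs closure operators or induction. Similar
counts show that, with profiles of possibly exponential size and no new
atoms, every knowledge base is distributable into Horn bases under the
sum of Hamming distances, and into conjunctions of literals under their
leximax or leximin aggregation.
\end{abstract}

\section{Introduction}

A merging operator combines several knowledge bases into one, subject
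to an integrity constraint \citep{KP02}. \citet{HMW16} reversed the
problem. Given a knowledge base $K$ and an operator $\Delta$, they
asked for a profile $E$ and a constraint $\mu$, taken from a prescribed
fragment, with $\Delta_\mu(E)\equiv K$.

Their main result is that, for the sum of Hamming distances, the answer
changes completely between clauses of length one and clauses of length
two. It is stated as two theorems. In the 1CNF fragment, only knowledge
that is expressible in the fragment can be recovered (their
Theorem~8). In the 2CNF fragment, with the help of new atoms, all
knowledge can be recovered from a single base (their Theorem~10).

Both original proofs treat a fragment through the closure properties of
its sets of models. The first establishes an identity for distances to
unions and intersections by two inductions on the alphabet. It then
introduces five kinds of critical pairs of interpretations, shows that
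every inexpressible base has such a pair, and excludes each kind. The
second relies on the characterization of 2CNF by closure under ternary
majority, and follows a set of interpretations through the iterated
closure. We show that all of these steps can be dropped if one works
with the clauses themselves.

\paragraph{Related Work.}
It is well known in voting theory that issue-wise majority minimizes
the total Hamming distance to a list of ballots; see \citet{BKS07}.
In belief merging, the argument closest to our 1CNF proof is due to
\citet[proof of Theorem~4]{Lib14}. He determines the weighted merge of
two conjunctions of literals, without a constraint, by a case
distinction on each atom. Our proof puts this atom-wise idea into a
single sum, which covers any number of bases and a constraint.
\citet{HW17} study how far revision and update can lead out of a
fragment, and show that 1CNF is closed under four such operators. These
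include Dalal's operator, which is the case of a profile with one base.

For 2CNF, we keep from \citet{HMW16} the idea of one new atom per
model, together with the interpretations that attain the least
distance. We replace their base, their constraint and the verification.
Our clauses are the usual one-directional definitions of conjunctions
by new atoms \citep{PG86}. Cardinality minimization over binary
clauses is also the source of the hardness results of \citet{CPW18}.
Our two additional results use standard devices as well: distance
enumerators as in coding theory, the removal of negative weights by a
uniform shift, and the rewriting of a multilinear polynomial with
nonnegative terms \citep{BH02}.

\paragraph{Main Contributions.}
We give short, self-contained proofs of both halves of the main result,
with their original statements. These are Theorems~\ref{thm:lits}
and~\ref{thm:krom}. The first proof computes the result of merging
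explicitly. The second shows in addition that a conjunction of negative
literals suffices as the constraint.

Theorems~\ref{thm:lex} and~\ref{thm:horn} are supplements, and are not
used for the main result. They show that, for Hamming distance, every
knowledge base is distributable in 1CNF under $\GMin$ and $\GMax$, and
in the Horn fragment under the sum as well. The profiles may be
exponentially large and may repeat bases. These theorems extend
Theorem~9 and Proposition~13 of \citet{HMW16}, which concern bases with
two models and certain bases with three. To our knowledge they are new.

\section{Background}

\paragraph{Fragments of Propositional Logic.}
Let $\U$ be a finite, non-empty set of atoms. We identify an
interpretation with the set of atoms it makes true, and write
$\overline{\ell}$ for the complement of a literal $\ell$. By a
knowledge base (KB) we mean a finite set $K$ of formulas, read
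conjunctively. Its set of models is $\Mod(K)$, and $\equiv$ denotes
equality of sets of models. The bracket $[P]$ is $1$ if $P$ holds and
$0$ otherwise.

The fragments $\Llits$, $\Lkrom$ and $\Lhorn$ consist of the
conjunctions of, respectively, literals, clauses with at most two
literals, and clauses with at most one positive literal. Each contains
the empty conjunction $\top$, and $\Llits$ is contained in the other
two. Below, $\Lang'$ is one of these three fragments. An $\Lang'$-KB
has all its formulas in $\Lang'$, and any KB equivalent to one is
\emph{$\Lang'$-expressible}. We regard an $\Llits$-KB as a set of
literals.

\paragraph{Merging Operators.}
The Hamming distance $H(\omega,\nu)$ is the number of atoms on which
$\omega$ and $\nu$ disagree. For a consistent KB $K$, put
$H(\omega,K)=\min_{\nu\in\Mod(K)}H(\omega,\nu)$. A \emph{profile} is a
non-empty tuple $E=(K_1,\dots,K_n)$ of KBs, with repetitions allowed.
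As usual its members are consistent, so that distances to them are
defined.

\begin{definition}
For $\otimes\in\{\Sigma,\GMin,\GMax\}$, the models of
$\Delta^{H,\otimes}_\mu(E)$ are those models $\omega$ of $\mu$ for
which the vector $(H(\omega,K_1),\dots,H(\omega,K_n))$ is least. Under
$\Sigma$, vectors are compared by the sum of their entries, denoted by
$H(\omega,E)$. Under $\GMin$ and $\GMax$, they are sorted increasingly
and decreasingly, respectively, and then compared lexicographically.
\end{definition}

On a profile with one member $K'$ the three operators agree, and we
write $\Delta^H_\mu(K')$.

\section{Main Concepts and General Results}

The following notions are those of \citet{HMW16}.

\begin{definition}
A KB $K$ is \emph{$\Lang'$-distributable} w.r.t.\ $\Delta$ if
$\Delta_\mu(E)\equiv K$ for some $\mu\in\Lang'$ and some profile $E$ of
$\Lang'$-KBs. It is \emph{$\Lang'$-simplifiable} w.r.t.\ $\Delta$ if
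$E$ can be chosen with one member.
\end{definition}

When we say \emph{using new atoms}, $E$ and $\mu$ may be written over a
larger alphabet. The models of the result must still be exactly the
original sets $\omega\subseteq\U$ in $\Mod(K)$, so the new atoms are
false in them. This is the convention under which \citet{HMW16} prove
their Theorem~10. We need it only for Theorem~\ref{thm:krom}.

Expressible KBs, and in particular inconsistent ones, require no work.

\begin{proposition}\label{prop:easy}
An $\Lang'$-expressible KB $K$ is $\Lang'$-simplifiable w.r.t.\
$\Delta^H$, and hence $\Lang'$-distributable w.r.t.\ each
$\Delta^{H,\otimes}$.
\end{proposition}

\begin{proof}
Choose $\mu\in\Lang'$ equivalent to $K$. All interpretations are at
distance $0$ from $\{\top\}$, so $\Delta^H_\mu(\{\top\})\equiv\mu$.
\end{proof}

\section{Hamming Distance and Specific Fragments}

The first two subsections each begin with one half of the main result.
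The third treats Horn bases.

\subsection{The 1CNF Fragment}

The distance to a set of literals is found by counting.

\begin{lemma}\label{lem:count}
If $T$ is a consistent set of literals, then $H(\omega,T)$ is the
number of literals of $T$ that are false in $\omega$.
\end{lemma}

\begin{proof}
These literals have distinct atoms. To turn $\omega$ into a model of
$T$, it is necessary to flip each of those atoms, and no other flip is
needed.
\end{proof}

\begin{theorem}[{\citealp[Theorem~8]{HMW16}}]\label{thm:lits}
The KBs that are $\Llits$-distributable w.r.t.\ $\Delta^{H,\Sigma}$ are
exactly the $\Llits$-expressible ones.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:easy} gives one inclusion. For the other, let $E$
be a profile of $\Llits$-KBs and let $\mu\in\Llits$. We may assume that
$\mu$ is consistent, since otherwise the result of merging is
equivalent to $\mu$. Let $s(\ell)$ be the number of members of $E$ that
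contain the literal $\ell$. By Lemma~\ref{lem:count},
\[
H(\omega,E)=\sum_{p\in\omega}s(\neg p)
           +\sum_{p\in\U\setminus\omega}s(p).
\]
There is one term for each atom, and it depends only on the value of
that atom. The constraint fixes the atoms that it mentions and leaves
the others free to vary independently. A model of $\mu$ is therefore
optimal exactly when each free atom $p$ contributes the smaller of
$s(p)$ and $s(\neg p)$, with either truth value allowed in a tie. That
is,
\[
\Delta^{H,\Sigma}_\mu(E)\;\equiv\;
\mu\wedge\bigwedge\{\ell \mid \text{the atom of $\ell$ is free and }
s(\ell)>s(\overline{\ell})\},
\]
which is a conjunction of literals.
\end{proof}

This limitation is specific to the sum. Under lexicographic
aggregation, the same lemma leads to the opposite conclusion.

\begin{theorem}\label{thm:lex}
Every KB $K$ is $\Llits$-distributable w.r.t.\ $\Delta^{H,\GMin}$ and
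w.r.t.\ $\Delta^{H,\GMax}$, without new atoms.
\end{theorem}

\begin{proof}
Let $m=|\U|$ and $n=|\Mod(K)|$. By Proposition~\ref{prop:easy} we may
assume $n\geq1$. Let $T$ range over the consistent sets of literals,
and let $F_\nu$ be the set of the $m$ literals false in $\nu$. A set
$T$ is formed by choosing $p$, $\neg p$ or neither for each atom $p$.
Thus Lemma~\ref{lem:count} gives, for every $\omega$, the following
identities in an indeterminate $t$:
\begin{align*}
\sum_T t^{H(\omega,T)}&=(2+t)^m,\\
\sum_{T\subseteq F_\nu}(-1)^{|T|}\,t^{H(\omega,T)}
 &=\prod_{\ell\in F_\nu}\bigl(1-t^{[\omega\not\models\ell]}\bigr)
  =(1-t)^m\,[\omega=\nu].
\end{align*}
Let $c(T)\leq n$ count the models $\nu$ of $K$ with
$T\subseteq F_\nu$. For a sign $\varepsilon=\pm1$, let $E$ contain
$n+\varepsilon(-1)^{|T|}c(T)\geq0$ copies of each $T$, and let
$\mu=\top$. Summing over $E$ with multiplicity, we obtain
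\[
\sum_{T\text{ in }E}t^{H(\omega,T)}
 =n(2+t)^m+\varepsilon(1-t)^m\,[\omega\models K].
\]
Setting $t=1$ shows that $E$ has $n3^m>0$ members. The coefficient of
$t^k$ counts the members at distance $k$ from $\omega$, so all models
of $K$ have the same sorted distance vector. For $\varepsilon=1$, this
vector has one more entry $0$ than that of any non-model, and so is
strictly better under $\GMin$. For $\varepsilon=(-1)^{m+1}$, it has one
fewer entry $m$, the largest possible distance, and so is strictly
better under $\GMax$.
\end{proof}

\subsection{The 2CNF Fragment}

Here each model of $K$ receives a new atom, which can be false only if
the old atoms take the values they have in that model. The constraint
then asks for all new atoms to be false. A small case shows the effect.

\begin{example}
Let $\U=\{p,q,r\}$ and $\Mod(K)=\{\{p\},\{q\},\{r\}\}$. Take
$\mu=\neg a_1\wedge\neg a_2\wedge\neg a_3$, and let $K'$ consist of the
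clauses
\[
\begin{array}{lll}
a_1\vee p,      & a_1\vee\neg q, & a_1\vee\neg r,\\
a_2\vee\neg p,  & a_2\vee q,     & a_2\vee\neg r,\\
a_3\vee\neg p,  & a_3\vee\neg q, & a_3\vee r.
\end{array}
\]
A model of $K'$ makes at least two new atoms true. Each of $\{p\}$,
$\{q\}$ and $\{r\}$ already satisfies one row, and reaches $K'$ by
switching on the new atoms of the other two rows. The remaining models
of $\mu$ satisfy no row and need three flips. Hence
$\Delta^H_\mu(K')\equiv K$.\hfill$\diamond$
\end{example}

\begin{theorem}[{\citealp[Theorem~10]{HMW16}}]\label{thm:krom}
Using new atoms, every KB $K$ is $\Lkrom$-simplifiable w.r.t.\
$\Delta^H$.
\end{theorem}

\begin{proof}
Let $\omega_1,\dots,\omega_n\subseteq\U$ be the distinct models of $K$.
By Proposition~\ref{prop:easy} we may assume $n\geq1$. Take a set
$A=\{a_1,\dots,a_n\}$ of new atoms, and put
\[
K'=\{a_i\vee\ell \mid 1\leq i\leq n,\
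\ell\text{ a literal over $\U$ true in }\omega_i\},
\qquad
\mu=\neg a_1\wedge\dots\wedge\neg a_n.
\]
The models of $\mu$ are the sets $\omega\subseteq\U$. An interpretation
$\nu$ satisfies $K'$ exactly when $\nu\cap\U=\omega_i$ for every $i$
with $a_i\notin\nu$. As the $\omega_i$ are distinct, such a $\nu$ omits
at most one atom of $A$. Thus, for $\omega\models\mu$ and
$\nu\models K'$,
\[
H(\omega,\nu)=H(\omega,\nu\cap\U)+|\nu\cap A|\;\geq\;n-1.
\]
Equality requires that $\nu$ omit some $a_i$ and that
$\omega=\nu\cap\U=\omega_i$. Conversely, each $\omega_i$ attains
equality, with the model $\nu=\omega_i\cup(A\setminus\{a_i\})$ of $K'$.
So the models of $\mu$ closest to $K'$ are exactly
$\omega_1,\dots,\omega_n$.
\end{proof}

The base $K'$ has $n|\U|$ clauses, and the constraint lies in $\Llits$.
Since the profile has one member, the theorem gives distributability
for any aggregation function.

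New atoms cannot be avoided in this theorem. Over $m$ atoms there are
$2m^2+1$ non-tautological clauses with at most two literals, and hence
at most $2^{4m^2+2}$ pairs $(K',\mu)$ up to equivalence. For $m\geq9$
this is less than $2^{2^m}$, the number of possible sets of models.

\subsection{The Horn Fragment}

For Horn bases it suffices to use single clauses and count how many of
them are violated.

\begin{theorem}\label{thm:horn}
Every KB $K$ is $\Lhorn$-distributable w.r.t.\ $\Delta^{H,\otimes}$ for
each $\otimes\in\{\Sigma,\GMin,\GMax\}$, without new atoms.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lex} covers $\GMin$ and $\GMax$, because
$\Llits\subseteq\Lhorn$. For $\Sigma$, we may assume by
Proposition~\ref{prop:easy} that $K$ is consistent. Write
$x_p=[p\in\omega]$ and expand
\[
[\omega\not\models K]=
\sum_{\nu\not\models K}\ \prod_{p\in\nu}x_p
\prod_{p\in\U\setminus\nu}(1-x_p)
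\]
as a constant plus a list of terms $\pm x_{p_1}\cdots x_{p_k}$ with
$k\geq1$. Start with the profile $(\{\top\})$. For each term in the
list, add the following Horn clauses, each as a separate base. Note
that $H(\omega,\{C\})=[\omega\not\models C]$ for a non-empty
clause~$C$.
\begin{itemize}
\item For $+x_{p_1}\cdots x_{p_k}$, add
$\neg p_1\vee\dots\vee\neg p_k$. Its distance from $\omega$ is
$x_{p_1}\cdots x_{p_k}$.
\item For $-x_{p_1}\cdots x_{p_k}$, add
$\neg p_1\vee\dots\vee\neg p_{j-1}\vee p_j$ for $j=1,\dots,k$. The
$j$th clause is violated exactly when $p_j$ is the first false atom
among $p_1,\dots,p_k$. So these distances sum to
$1-x_{p_1}\cdots x_{p_k}$.
\end{itemize}
For the resulting profile $E$, the sum $H(\omega,E)$ differs from
$[\omega\not\models K]$ by a constant. Hence
$\Delta^{H,\Sigma}_\top(E)\equiv K$.
\end{proof}

\section{Conclusion}

The contrast found by \citet{HMW16} rests on two elementary facts. A
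sum of distances to sets of literals is minimized one atom at a time.
Binary clauses, on the other hand, can tie a new atom to an entire
interpretation and so save that interpretation one flip.

Table~\ref{tab:summary} collects the results for Hamming distance. An
entry $\checkmark$ says that all KBs are obtained, and $\times$ that
only the expressible ones are. A dagger marks the use of new atoms, and
a star marks an entry that \citet{HMW16} left undetermined. The entry
$\circ$ records their result that some, but not all, KBs outside the
Horn fragment are Horn-simplifiable (their Propositions~11 and~12). It
is the only entry not proved here.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & 1CNF & 2CNF & Horn\\ \hline
simplifiable w.r.t.\ $\Delta^H$
 & $\times$ & $\checkmark^\dagger$ & $\circ$\\ \hline
distributable w.r.t.\ $\Delta^{H,\Sigma}$
 & $\times$ & $\checkmark^\dagger$ & $\checkmark^*$\\ \hline
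distributable w.r.t.\ $\Delta^{H,\GMax}$
 & $\checkmark^*$ & $\checkmark$ & $\checkmark^*$\\ \hline
distributable w.r.t.\ $\Delta^{H,\GMin}$
 & $\checkmark^*$ & $\checkmark$ & $\checkmark^*$\\ \hline
\end{tabular}
\caption{Results for Hamming distance.}\label{tab:summary}
\end{table}

Our constructions were chosen for ease of verification, and they can be
exponential in $|\U|$. We have not determined how few bases suffice for
a given KB, nor exactly which KBs are Horn-simplifiable.

\end{document}
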